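```latex
\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\Opt}{\operatorname{Opt}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{On the Greedy and the Optimal Degradations of a Discrete Memoryless Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy merging of output symbols is the standard way to degrade the synthetic channels of a polar code. Its loss of mutual information is known to have the best possible order for the worst channel. In this paper we compare it with the optimal degradation of the \emph{same} channel. For every binary-input channel, the greedy degradation with $2n-1$ outputs loses no more than the optimal degradation with $n$ outputs. With $2n-2$ outputs it may lose arbitrarily many times more. For every channel with $q$ inputs, if some degradation with $n$ outputs loses at most $\delta<1/10$, then the greedy degradation loses $O_q(\delta)$ with $O_q(n\log\log(1/\delta))$ outputs. The factor $\log\log(1/\delta)$ can be replaced by a constant if the posterior probabilities are bounded below by a constant, but not in general, already for $q=3$. Without extra outputs, the ratio of the two losses can exceed $n^{0.41}/4$ for $q=15$, even when all likelihood ratios are close to $1$. For Ward's clustering method, the same arguments give a constant-factor guarantee with $2n$ clusters in every fixed dimension, and an unbounded approximation ratio with $n$ clusters in dimension $14$.
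\end{abstract}

\section{Introduction}
A quantizer replaces the output alphabet of a channel by a smaller one, and its quality is measured by the mutual information that is lost. A simple design rule is to merge the two symbols whose merger loses the least, and to repeat this until the alphabet is small enough. In machine learning this rule is the agglomerative information bottleneck \cite{Slonim99}. With squared error in place of information it is Ward's clustering method \cite{Ward63}.

The rule is also basic to the construction of polar codes \cite{Arikan09}, whose synthetic channels are too large to be evaluated directly. Tal and Vardy \cite{Vardy13} used it to degrade symmetric binary-input discrete memoryless channels (BIDMCs). Its loss was bounded in \cite{Pedarsani11}, and for larger input alphabets in \cite{Barg18}. Kartowsky and Tal \cite{Kartowsky19} proved that with $q$ inputs and $n$ outputs the loss is $O_q(n^{-2/(q-1)})$, an order that no method can improve for the worst channel \cite{Tal17}. A given channel, however, may admit a far smaller loss, and these bounds do not tell whether the greedy rule comes close to it.

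For BIDMCs the optimal degradation can be found by dynamic programming \cite{Yagi14}, which is accelerated by the Monge property \cite{Ozawa14,Chi26}. Jiao, Cheng, Tang and Xu \cite{Jiao26} described the structure of the optimal degradations of symmetric BIDMCs. In their experiments on Arikan transformations, the mean capacity-loss rate of the greedy degradation exceeds the optimal one by only about five to ten percent. This raises the question of what holds for every channel. The question matters more for $q\geq3$, where no efficient optimal algorithm is known.

The closest earlier results concern squared error. Gro{\ss}wendt, R\"oglin and Schmidt \cite{GRS19} proved that Ward's method has a constant approximation ratio on the line and on well separated data, and that its ratio is $\Omega((3/2)^d)$ in $\mathbb{R}^d$. This leaves open whether the ratio is bounded in a fixed dimension $d\geq2$. Acharya et al.\ \cite{Acharya15} gave a different merging rule that builds a histogram with $O(n)$ pieces whose error is within a constant factor of the best error with $n$ pieces.

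In this paper we obtain four results. First, for every BIDMC the greedy degradation with $2n-1$ outputs is at least as good as the optimal one with $n$ outputs, so that one extra output bit makes up for the greedy choices. The number $2n-1$ is sharp. Second, for any fixed input alphabet, if a small loss $\delta$ is attainable with $n$ outputs, then the greedy rule attains the loss $O(\delta)$ with $O(n\log\log(1/\delta))$ outputs, and the loss $\delta$ itself with $O(n\log(1/\delta))$ outputs. If the posterior probabilities are bounded below by a constant, any fixed positive fraction of extra outputs gives a constant ratio. Third, without such a bound, no constant factors in the alphabet size and the loss suffice for ternary inputs. Finally, with $15$ inputs some extra outputs are necessary even for very noisy channels, and Ward's method has an unbounded ratio in $\mathbb{R}^{14}$. All these results concern the degradation of one given channel.

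Some of our tools are familiar. Packing arguments were applied to merging rules in \cite{Ackermann14,Kartowsky19}, and the Hellinger distance was applied to clustering by relative entropy in \cite{Chaudhuri08}. Packing controls only symbols of comparable probability, and by itself it leads to the factor $\log(1/\delta)$. The main new step is to charge the mergers at most probability scales to the optimal loss through a telescoping sum. Our last example adapts the construction of \cite{GRS19} so that its coordinates can be reused indefinitely.

The paper is organized as follows. Section~\ref{sec2} fixes the notation, and Section~\ref{sec3} treats binary inputs. Section~\ref{sec4} studies partitions in which every merger is expensive. Section~\ref{sec5} deduces the guarantees for arbitrary input alphabets, and Section~\ref{sec6} gives the examples for $q=3$ and $q=15$. Section~\ref{sec7} concludes the paper.

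\section{Preliminaries}\label{sec2}
Information is measured in nats, and $[n]$ denotes $\{1,\ldots,n\}$. For $a,b\geq0$ let $d(a,b)=a\ln(a/b)-a+b$, where $d(0,b)=b$ and $d(a,0)=\infty$ for $a>0$. For nonnegative vectors $p,z\in\mathbb{R}_+^q$ let
\[
D(p\|z)=\sum_{x\in[q]}d(p(x),z(x)),\qquad
h(p,z)=\sum_{x\in[q]}\left(\sqrt{p(x)}-\sqrt{z(x)}\right)^2 .
\]
On probability vectors, $D$ is the relative entropy and $h\leq2$. The function $\sqrt h$ is a Euclidean distance, both $h$ and $D$ are jointly convex, and $h\leq D$. For a number $\beta$, the vector $z+\beta$ is obtained by adding $\beta$ to each coordinate of $z$.

Let $W$ be a discrete memoryless channel with $q\geq2$ inputs, a fixed input distribution, and an output alphabet $\cY$ of size $m$. An output $y$ has probability $w_y>0$, called its \emph{weight}, and posterior vector $p_y$. Outputs with equal posteriors can be merged without loss, so we assume that the $p_y$ are distinct. Let
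\[
\Lambda=\max_{x,y}\ln(1/p_y(x))\in[\ln q,\infty].
\]
For a nonempty set $A\subseteq\cY$ put
\[
w_A=\sum_{y\in A}w_y,\qquad p_A=\frac1{w_A}\sum_{y\in A}w_yp_y,\qquad
\ell(A)=\sum_{y\in A}w_yD(p_y\|p_A).
\]
If each block of a partition $\cA$ of $\cY$ is merged into one symbol, the mutual information decreases by the \emph{loss} $L(\cA)=\sum_{A\in\cA}\ell(A)$. Expanding the logarithms gives the well-known identity (cf.\ \cite{Banerjee05})
\begin{equation}\label{comp}
\sum_{y\in A}w_yD(p_y\|z)=\ell(A)+w_AD(p_A\|z),\qquad z\in\mathbb{R}_+^q .
\end{equation}
Hence the \emph{cost} $\Delta(A,B)=\ell(A\cup B)-\ell(A)-\ell(B)$ of merging two blocks is
\begin{equation}\label{cost}
\Delta(A,B)=\min_{z\in\mathbb{R}_+^q}\{w_AD(p_A\|z)+w_BD(p_B\|z)\},
\end{equation}
with the minimum at $z=p_{A\cup B}$. In particular,
\begin{equation}\label{low}
\Delta(A,B)\geq\tfrac12\min\{w_A,w_B\}\,h(p_A,p_B).
\end{equation}
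These three formulas hold for arbitrary positive weights and arbitrary vectors $p_y\in\mathbb{R}_+^q$. Scaling all weights scales all losses and costs, so in examples we do not normalize the weights.

Let $\Opt(n)$ be the least loss of mutual information over all degradations of $W$ with at most $n$ outputs. It is attained by a partition, since mutual information is convex in the intermediate channel.

A \emph{greedy run} starts from the partition into singletons and repeatedly merges two blocks of least cost, until one block remains. A run is \emph{almost greedy} if each merger costs at most twice the least available cost. Let $\Gr(n)$ be the loss of the partition with $n$ blocks in the run, and let $\Gr(n)=0$ for $n>m$. Runs are greedy unless stated otherwise, and all results hold for every way of breaking ties.

The symmetric BIDMCs of \cite{Vardy13,Jiao26} fit this description. Consider a mixture $\sum_iw_i\mathrm{B}(\sigma_i)$ of binary symmetric channels with crossover probabilities $\sigma_i\leq1/2$, and take $p_i=(1-\sigma_i,\sigma_i)$. Then $L$ is the loss of symmetric capacity, and $n$ counts conjugate pairs of outputs. Here $\Opt(n)$ is the loss of the C-optimal $2n$-degradation of \cite{Jiao26}, and $\Gr(n)$ is that of the Tal--Vardy degradation.

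\section{Greedy Degradations of Binary-Input Channels}\label{sec3}
In this section $q=2$, $\cY=[m]$ and $p_i=(1-\sigma_i,\sigma_i)$ with $\sigma_1<\cdots<\sigma_m$. We begin with an exchange lemma. A \emph{neighbor} of $x$ in an ordered set is its predecessor or its successor, when these exist.

\begin{lemma}\label{lem1}
Let $U$ be a finite ordered set, let $F$ be a real function on its subsets, and put $\gamma(x,S)=F(S\setminus\{x\})-F(S)$ for $x\in S$. Assume that
\begin{enumerate}
\item $\gamma(x,S)$ is nonnegative and depends only on $x$ and its neighbors in $S$;
\item $\gamma(x,S)\geq\gamma(x,G)$ whenever $x\in S\subseteq G$.
\end{enumerate}
Start from $G=U$ and repeatedly delete an element $x$ that minimizes $\gamma(x,G)$. When $|G|=2k$, we have $F(G)\leq F(O)$ for every $O\subseteq U$ with $|O|\leq k$.
\end{lemma}
\begin{proof}
For $S\subseteq G$, a \emph{string} of $S$ is a maximal subset of $S$ whose elements are consecutive in $G$. While $|G|\geq2k$, we maintain a set $S\subseteq G$ such that $|S|=2k$, $F(S)\leq F(O)$, and all strings have even length. When $|G|=2k$ this gives $S=G$ and proves the lemma.

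To obtain the first set, start from $S=O$ and add elements until $|S|=2k$. Add an element next to an odd string if there is one, and anywhere otherwise. Consider $|S|$ plus the number of odd strings. This number is even and initially at most $2k$. A step of the first kind leaves it unchanged. A step of the second kind raises it from $|S|\leq2k-2$ to $|S|+2$. So no odd string remains at the end, and $F(S)\leq F(O)$ because $\gamma\geq0$.

Now let $|G|>2k$, and let $x$ be the next deleted element. If $x\notin S$, keep $S$; at worst two even strings are joined. Suppose that $x\in S$. Its string is not all of $G$, so some $y\in G\setminus S$ is next to this string. The string has at least two elements, so at most one neighbor of $x$ in $G$ lies outside $S$. If there is such a neighbor, choose it as $y$. Then $x$ has the same neighbors in $S\cup\{y\}$ as in $G$, and $S'=(S\cup\{y\})\setminus\{x\}$ satisfies
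\[
F(S')=F(S)-\gamma(y,S\cup\{y\})+\gamma(x,G)\leq F(S)-\gamma(y,G)+\gamma(x,G)\leq F(S).
\]
The string of $x$ has gained one element and lost one, and it may have joined another even string. Hence $S'$ has the required properties in $G\setminus\{x\}$.
\end{proof}

Let $\sigma_A$ be the second coordinate of $p_A$. The next lemma is known in essence (cf.\ \cite{Ozawa14,Kartowsky19}), and we include a short proof.

\begin{lemma}\label{lem2}
Let $A,B,C$ be disjoint intervals of $[m]$, listed from left to right. Then
\begin{enumerate}
\item $\Delta(A,C)>\min\{\Delta(A,B),\Delta(B,C)\}$;
\item $\Delta(A\cup B,C)\geq\Delta(B,C)$ and $\Delta(A,B\cup C)\geq\Delta(A,B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim assume, by symmetry, that $\sigma_{A\cup C}\geq\sigma_B$. By (\ref{cost}),
\[
\Delta(A,C)>w_AD(p_A\|p_{A\cup C})\geq w_AD(p_A\|p_B)\geq\Delta(A,B).
\]
For the second, write $\Delta(B,C)=w_Bf(\sigma_B)+w_Cf(\sigma_C)-w_{B\cup C}f(\sigma_{B\cup C})$, where $f$ is the negative binary entropy. On a finite set, a convex function agrees with an affine function plus a nonnegative combination of functions $\max\{\sigma-\theta,0\}$. The affine part contributes nothing to $\Delta(B,C)$, and $\max\{\sigma-\theta,0\}$ contributes
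\[
\max\bigl\{0,\min\{w_B(\theta-\sigma_B),\,w_C(\sigma_C-\theta)\}\bigr\}.
\]
If this is positive then $\theta>\sigma_B>\sigma_A$, and replacing $B$ by $A\cup B$ increases $w_B(\theta-\sigma_B)$. The other inequality is symmetric.
\end{proof}

\begin{theorem}\label{thm1}
For every binary-input channel, every input distribution and every $n\geq1$,
\[
\Gr(2n-1)\leq\Opt(n).
\]
\end{theorem}
\begin{proof}
We may assume that $2n-1\leq m$. Identify a partition of $[m]$ into intervals with its set $S\subseteq[m-1]$ of cuts, and let $F(S)$ be its loss. Then $\gamma(x,S)$ is the cost of merging the two intervals that meet at $x$. By Lemma~\ref{lem2}, a greedy run merges only adjacent intervals, and the assumptions of Lemma~\ref{lem1} hold. Some optimal partition consists of intervals \cite{Burshtein92,Yagi14}, and it has at most $n-1$ cuts. Apply Lemma~\ref{lem1} with $k=n-1$.
\end{proof}

\begin{rmk}
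If only adjacent intervals are allowed to merge, the proof needs only the convexity of $f$. The theorem then holds for every convex functional of the posterior, such as the negative Bhattacharyya parameter or the squared-error criterion on the line.
\end{rmk}

Lemma~\ref{lem1} also applies to upgradations. For $2\leq n\leq m$, an upgradation with $n$ outputs and least mutual information is obtained as follows \cite{Kartowsky19}. One retains $n$ of the $\sigma_i$, including $\sigma_1$ and $\sigma_m$, and splits every other weight between the two nearest retained values, preserving its mean. The \emph{greedy-split} rule discards interior values one at a time, each time with the least increase of mutual information.

\begin{corollary}
For a binary-input channel and $2\leq n\leq m/2+1$, the greedy-split upgradation with $2n-2$ outputs has no more mutual information than any upgradation with $n$ outputs.
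\end{corollary}
\begin{proof}
Take $U=\{2,\ldots,m-1\}$, and let $F(S)$ be the mutual information when the indices in $S\cup\{1,m\}$ are retained. Suppose that $x$ has retained neighbors $a<x<b$. Then $\gamma(x,S)$ is the weight assigned to $\sigma_x$, multiplied by the height at $\sigma_x$ of the chord of $f$ over $[\sigma_a,\sigma_b]$ above the graph of $f$. Neither factor decreases when $a$ and $b$ move away from $x$. Apply Lemma~\ref{lem1} with $k=n-2$.
\end{proof}

With one output fewer than in Theorem~\ref{thm1}, no multiplicative guarantee remains.

\begin{theorem}\label{thm2}
For every $n\geq2$, the ratio $\Gr(2n-2)/\Opt(n)$ is unbounded over binary-input channels with $3n-2$ outputs and arbitrary input distribution. The same holds for symmetric BIDMCs with uniform input, when conjugate pairs of outputs are counted.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\section{Partitions without Cheap Mergers}\label{sec4}
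From now on $q$ is arbitrary, and $X\lesssim Y$ means that $X\leq CY$ for a constant $C$ that depends only on $q$. The relative entropy has no approximate triangle inequality near the boundary of the simplex, and the next lemma provides a substitute. Put
\[
\psi_b(x)=x\ln(e+x/b),
\]
with $\psi_b(0)=0$ and $\psi_0(x)=\infty$ for $x>0$. This function increases in $x$ and decreases in $b$. It satisfies $\psi_b(Kx)\leq K^2\psi_b(x)$ for $K\geq1$, and hence $\psi_b(x+x')\leq4\psi_b(x)+4\psi_b(x')$.

\begin{lemma}\label{lem3}
The following hold for vectors in $\mathbb{R}_+^q$.
\begin{enumerate}
\item $D(p\|z)\lesssim\psi_b(h(p,z))$ for $b=\min_xz(x)$. If $1/2\leq w_A/w_B\leq2$, then $\Delta(A,B)\lesssim w_Ah(p_A,p_B)$.
\item If $h(z,z')\leq\beta$ and $b=\beta+\min_xz(x)$, then
\[
D(p\|z+\beta)\lesssim D(p'\|z')+\beta+\psi_b(h(p,p')).
\]
\item If $p=(1-\theta)p^0+\theta p^1$ with $0<\theta\leq e^{-4}$, then
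\[
h(p,p^0)\leq\frac{16\,\theta D(p^1\|p)}{\ln(1/\theta)}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

Fix a \emph{reference partition} with at most $n$ blocks and loss at most $\delta$. Let $c(y)$ be the posterior of the reference block that contains $y$, and let $\cC$ be the set of these \emph{centers}. Thus $|\cC|\leq n$ and $\sum_yw_yD(p_y\|c(y))\leq\delta$.

For a nonempty set $\Gamma\subseteq\cC$ let
\[
\rho_\Gamma=\max_{c,c'\in\Gamma}h(c,c'),\qquad
\rho'_\Gamma=\min_{c\in\Gamma,\,c'\in\cC\setminus\Gamma}h(c,c'),
\]
where $\rho'_\cC=4$. We call $\Gamma$ a \emph{group} if $\rho_\Gamma<\rho'_\Gamma$. Two groups are nested or disjoint. Indeed, centers $c\in\Gamma\cap\Gamma'$, $a\in\Gamma\setminus\Gamma'$ and $b\in\Gamma'\setminus\Gamma$ would satisfy $h(c,a)<h(c,b)<h(c,a)$. Hence there are fewer than $2n$ groups.

For each group choose a center $c_\Gamma\in\Gamma$, and put
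\[
z_\Gamma=c_\Gamma+\rho_\Gamma,\qquad
V_\G=\{y:\ c(y)\in\Gamma,\ \rho_\Gamma\leq h(p_y,c(y))<\rho'_\Gamma\}.
\]
The sets $V_\Gamma$ are disjoint, since $\Gamma\subsetneq\Gamma'$ implies $\rho'_\Gamma\leq\rho_{\Gamma'}$. Define the \emph{projected vectors} by $p^\Gamma_y=p_y$ for $y\in V_\Gamma$ and $p^\Gamma_y=z_\Gamma$ otherwise. With the same weights $w_y$, they have means $p_A^\Gamma$, costs $\Delta^\Gamma$ and losses $L^\Gamma$ as in Section~\ref{sec2}. All coordinates of the centers, of the projected vectors and of their means are at least $e^{-\Lambda}$.

For $y\in V_\Gamma$, Lemma~\ref{lem3}(2) gives
\[
D(p_y\|z_\Gamma)\lesssim D(p_y\|c(y))+\rho_\Gamma\leq2D(p_y\|c(y)).
\]
By (\ref{comp}), every partition $\cA$ therefore satisfies
\begin{equation}\label{budget}
\widetilde L(\cA):=\sum_\Gamma L^\Gamma(\cA)\leq\sum_\Gamma\sum_{y\in V_\Gamma}w_yD(p_y\|z_\Gamma)\lesssim\delta .
\end{equation}
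Most greedy mergers will be charged to the growth of $\widetilde L$.

A partition is \emph{$t$-separated} if $\Delta(A,B)>t$ for all distinct blocks $A,B$. For the rest of the section fix $0<t\leq1$ and a $t$-separated partition $\cA$. We use a small constant $\varepsilon\in(0,1)$ that depends only on $q$, and a parameter $R$ that exceeds a sufficiently large constant depending only on $q$. In this section the constants in $\lesssim$ depend on neither $\varepsilon$ nor $R$.

The \emph{scale} of a block $A$ is $s_A=t/w_A\geq t$. Its \emph{energy} is
\[
E(A)=\sum_{y\in A}w_y\bigl(D(p_y\|p_A)+D(p_y\|c(y))\bigr).
\]
The expression in the parentheses is at least $h(p_A,c(y))/2$. Hence we can choose a center $c_A$ with
\begin{equation}\label{near}
w_Ah(p_A,c_A)\leq2E(A).
\end{equation}
We call $A$ \emph{tame} if $E(A)\leq Rt$, and then $h(p_A,c_A)\leq2Rs_A$. At most $(L(\cA)+\delta)/(Rt)$ blocks are not tame. A tame block is \emph{deep} in the group $\Gamma$ if
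\begin{equation}\label{deep}
c_A\in\Gamma,\qquad \rho_\Gamma\leq s_A/R^4,\qquad T_A:=\ln(\rho'_\Gamma/s_A)\geq R^3 .
\end{equation}
In words, at the scale of $A$ the group looks like a single point, and all other centers are remote. A block is deep in at most one group.

\begin{lemma}\label{lem4}
The number of tame blocks is $\lesssim nR^{q/2}\ln(e/t)$. The number of tame blocks that are not deep is $\lesssim nR^{2q}\ln R$.
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

Next we show that the projection hardly moves the posterior of a deep block.

\begin{lemma}\label{lem5}
Let $\Gamma$ be a group, and let $B$ be a tame block with $c_B\in\Gamma$ and $T=\ln(\rho'_\Gamma/s_B)\geq R^3$. Then
\[
h(p_B,p_B^\Gamma)\lesssim Rs_B/T+\rho_\Gamma .
\]
\end{lemma}
\begin{proof}
Let $O$ be the set of $y\in B$ such that $c(y)\notin\Gamma$ or $h(p_y,c(y))\geq\rho'_\Gamma$, and put $\theta=w_O/w_B$. If $c(y)\notin\Gamma$, then
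\[
\sqrt{h(p_B,c(y))}\geq\sqrt{\rho'_\Gamma}-\sqrt{2Rs_B}\geq\tfrac12\sqrt{\rho'_\Gamma}.
\]
So every $y\in O$ contributes at least $w_y\rho'_\Gamma/8$ to $E(B)$, and
\[
\theta\leq8Re^{-T}\leq e^{-T/2}\leq1/T.
\]
Let $B'=B\setminus O$. If $O$ is nonempty, then $\theta D(p_O\|p_B)\leq\ell(B)/w_B\leq Rs_B$ by convexity. In either case Lemma~\ref{lem3}(3) gives
\begin{equation}\label{d1}
h(p_B,p_{B'})\lesssim Rs_B/T .
\end{equation}
If $y\in B'\setminus V_\Gamma$, then $c(y)\in\Gamma$ and $h(p_y,c(y))<\rho_\Gamma$, whence $h(p_y,z_\Gamma)\lesssim\rho_\Gamma$. The joint convexity of $h$ now gives
\begin{equation}\label{d2}
h(p_{B'},p^\Gamma_{B'})\lesssim\rho_\Gamma .
\end{equation}
Finally, $p_B^\Gamma=(1-\theta)p_{B'}^\Gamma+\theta z_\Gamma$ and $h(p_B,z_\Gamma)\lesssim Rs_B+\rho_\Gamma$. By convexity, (\ref{d1}) and (\ref{d2}),
\[
h(p_{B'}^\Gamma,p_B^\Gamma)\leq\theta h(p_{B'}^\Gamma,z_\Gamma)\lesssim(Rs_B+\rho_\Gamma)/T .
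\]
The triangle inequality for $\sqrt h$ combines these three bounds.
\end{proof}

For a block $A$ that is deep in $\Gamma$, define
\[
\beta_A=\max\bigl\{\rho_\Gamma,\ s_Ae^{-T_A/R^2}-e^{-\Lambda}\bigr\}.
\]
By (\ref{deep}) we have $\beta_A\leq s_A/R^4$.

\begin{lemma}\label{lem6}
Let $A$ be deep in $\Gamma$. If $\beta\geq\beta_A$, $h(z,z')\leq\beta$ and $\min_xz(x)\geq e^{-\Lambda}$, then
\[
D(p_A\|z+\beta)\lesssim D(p_A^\Gamma\|z')+\beta+s_A/R .
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem3}(2) with $p=p_A$ and $p'=p_A^\Gamma$. Here $b\geq\rho_\Gamma$ and $b\geq s_Ae^{-T_A/R^2}$. Since $T_A\geq R^3$, Lemma~\ref{lem5} gives
\[
\psi_b(h(p_A,p_A^\Gamma))\lesssim\frac{Rs_A}{T_A}\ln\bigl(e+e^{T_A/R^2}\bigr)+\rho_\Gamma\lesssim\frac{s_A}R+\beta .\qedhere
\]
\end{proof}

A block $A$ that is deep in $\Gamma$ is \emph{central} if there is a vector $z'$ with
\[
h(z',c_\Gamma)\leq R^3\beta_A,\qquad D(p_A^\Gamma\|z')\leq\varepsilon s_A .
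\]
Otherwise it is \emph{regular} in $\Gamma$. The double logarithm in our main result comes from counting the central blocks. Put
\[
\Theta(t)=\ln\bigl(e+\min\{\Lambda,\ln(1/t)\}\bigr).
\]

\begin{lemma}\label{lem7}
The number of blocks of $\cA$ that are not regular is at most
\[
\frac{L(\cA)+\delta}{Rt}+nR^{2q+1}\Theta(t).
\]
\end{lemma}
\begin{proof}
Let $A,B$ be distinct central blocks of the same group $\Gamma$, with $s_B\leq s_A$. Suppose that $s_B\geq R^4\beta_A$. Then $\beta=s_B/R$ is at least $R^3\beta_A$ and at least $R^3\beta_B$. Apply Lemma~\ref{lem6} to both blocks with $z=c_\Gamma$. Since $w_A\beta\leq w_B\beta=t/R$, formula (\ref{cost}) gives
\[
\Delta(A,B)\leq w_AD(p_A\|c_\Gamma+\beta)+w_BD(p_B\|c_\Gamma+\beta)\lesssim(\varepsilon+1/R)\,t .
\]
For small $\varepsilon$ and large $R$ this contradicts $t$-separation. Hence $s_B<R^4\beta_A$.

As $s_B\geq R^4\rho_\Gamma$, it follows that $\beta_A>\rho_\Gamma$. Therefore
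\[
0<s_B<R^4\bigl(s_Ae^{-T_A/R^2}-e^{-\Lambda}\bigr).
\]
We have $s_A\leq1$ by (\ref{deep}), and so
\[
T_A<R^2\Lambda,\qquad
T_B>T_A+\frac{T_A}{R^2}-4\ln R\geq\Bigl(1+\frac1{2R^2}\Bigr)T_A .
\]
Also $T_A\leq\ln(4/t)$, because $\rho'_\Gamma\leq4$ and $s_A\geq t$.

List the central blocks of $\Gamma$ by decreasing scale. Their values $T_A$ are at least $1$ and grow by a factor of at least $1+1/(2R^2)$ at each step. All but the last are at most $\min\{R^2\Lambda,\ln(4/t)\}$. So the number of these blocks is $\lesssim R^3\Theta(t)$. Sum over the groups, and add the blocks that are not tame and the tame blocks that are not deep. By Lemma~\ref{lem4} the stated bound holds for large $R$.
\end{proof}

Regular blocks remain separated after the projection.

\begin{lemma}\label{lem8}
Let $A$ be regular in $\Gamma$, and let $B\neq A$ be a tame block with $w_B\geq w_A$. If $c_B\in\Gamma$, or if $\Delta(A,B)\leq Rt$, then $\Delta^\Gamma(A,B)>\varepsilon t$.
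\end{lemma}
\begin{proof}
If $\Delta(A,B)\leq Rt$, then $h(p_A,p_B)\leq2Rs_A$ by (\ref{low}). Hence $h(c_A,c_B)\lesssim Rs_A$, so $h(c_A,c_B)<\rho'_\Gamma$. Thus $c_B\in\Gamma$ in both cases. Since $s_B\leq s_A$, Lemma~\ref{lem5} applies to $B$ and gives
\begin{equation}\label{moveB}
h(p_B,p_B^\Gamma)\lesssim s_B/R^2+\rho_\Gamma .
\end{equation}
Suppose that $\Delta^\Gamma(A,B)\leq\varepsilon t$. By (\ref{cost}), the vector $z=p^\Gamma_{A\cup B}$ satisfies
\[
D(p_A^\Gamma\|z)\leq\varepsilon s_A,\qquad D(p_B^\Gamma\|z)\leq\varepsilon s_B .
\]

First let $s_B\geq R\beta_A$, and put $\beta=s_B/R\geq\beta_A\geq\rho_\Gamma$. By Lemma~\ref{lem6} with $z'=z$,
\[
D(p_A\|z+\beta)\lesssim(\varepsilon+1/R)s_A .
\]
By (\ref{moveB}) we have $h(p_B,p_B^\Gamma)\lesssim\beta$, so Lemma~\ref{lem3}(2) gives
\[
D(p_B\|z+\beta)\lesssim(\varepsilon+1/R)s_B .
\]
Thus $\Delta(A,B)\lesssim(\varepsilon+1/R)t$, which contradicts $t$-separation.

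Now let $s_B<R\beta_A$. Passing from $z$ to $c_\Gamma$ through $p_B^\Gamma$, $p_B$ and $c_B$, we get
\[
h(z,c_\Gamma)\lesssim Rs_B+\rho_\Gamma\lesssim R^2\beta_A .
\]
For large $R$ this gives $h(z,c_\Gamma)\leq R^3\beta_A$. So $A$ is central, which is again a contradiction.
\end{proof}

\section{Greedy Degradations for Arbitrary Input Alphabets}\label{sec5}
We now fix $\varepsilon$ as in the last section and absorb it into the constants.

\begin{theorem}\label{thm3}
For every $q\geq2$ there is a constant $C=C(q)$ with the following property. Consider any channel with $q$ inputs, any input distribution, and any almost greedy run. If $0<\delta\leq1$ and $\Opt(n)\leq\delta$, then
\begin{enumerate}
\item $\Gr(N)\leq C\delta$ for all $N\geq Cn\ln\bigl(e+\min\{\Lambda,\ln(1/\delta)\}\bigr)$;
\item $\Gr(N)\leq\delta$ for all $N\geq Cn\ln(e/\delta)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \cite[Theorem 1]{Kartowsky19} we have $\Opt(n')\lesssim(n')^{-2/(q-1)}$ for $n'\geq2q$. After decreasing $n$ if necessary, we may therefore assume that
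\begin{equation}\label{nsmall}
n\lesssim\delta^{-q}.
\end{equation}
Take an optimal partition as the reference partition.

Let $t_0\in(0,1]$ be chosen later, and put
\[
t_k=2^{-k}t_0,\qquad R_k=2^{k/(4q+2)}R_0 .
\]
Here $R_0=R_0(q)$ is so large that Section~\ref{sec4} applies and $\sum_{k\geq1}1/R_k\leq1/24$. Note that $t_kR_k^{2q+1}\lesssim2^{-k/2}t_0$.

Let $\cA_k$ be the first $t_k$-separated partition of the run. It exists because the partition with one block is separated, and it refines $\cA_{k-1}$. Write
\[
j_k=|\cA_k|,\qquad L_k=L(\cA_k),\qquad\widetilde L_k=\widetilde L(\cA_k).
\]
Every merger made before $\cA_k$ is reached costs at most $2t_k$. Hence $L_k\to0$ as $k\to\infty$, and
\begin{equation}\label{phase}
L_{k-1}-L_k\leq4t_k(j_k-j_{k-1}),\qquad k\geq1 .
\end{equation}

To bound $j_k-j_{k-1}$, apply Section~\ref{sec4} to $\cA_k$ with $t=t_k$ and $R=R_k$. Within each block of $\cA_{k-1}$, arrange the regular blocks of $\cA_k$ in disjoint pairs, leaving at most one unpaired. Then $j_k-j_{k-1}$ is at most the number of blocks that are not regular plus twice the number of pairs.

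Merging all the pairs yields a refinement of $\cA_{k-1}$. So their costs $\Delta$ sum to at most $L_0$, and their projected costs $\sum_\Gamma\Delta^\Gamma$ sum to at most $\widetilde L_{k-1}-\widetilde L_k$. At most $L_0/(R_kt_k)$ pairs have $\Delta>R_kt_k$. Every other pair has projected cost greater than $\varepsilon t_k$, by Lemma~\ref{lem8} with the lighter block as $A$. Together with Lemma~\ref{lem7} and (\ref{phase}), this gives
\[
L_{k-1}-L_k\leq\frac{4(3L_0+\delta)}{R_k}+4nt_kR_k^{2q+1}\Theta(t_k)+\frac8\varepsilon(\widetilde L_{k-1}-\widetilde L_k).
\]
Sum over $k\geq1$. The first terms contribute at most $L_0/2+\delta/6$. For the second terms use $\Theta(t_k)\leq\Theta(t_0)+k$. The last terms telescope, and (\ref{budget}) bounds their sum. We obtain
\begin{equation}\label{L0}
L_0\lesssim\delta+nt_0\Theta(t_0).
\end{equation}

To bound $j_0$, pair up the regular blocks of $\cA_0$ within each group. Fewer than $2n$ of them remain unpaired. Each pair has projected cost greater than $\varepsilon t_0$ by Lemma~\ref{lem8}. Applying (\ref{budget}) after merging the pairs shows that their number is $\lesssim\delta/t_0$. By Lemma~\ref{lem7} and (\ref{L0}),
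\begin{equation}\label{j0}
j_0\lesssim\delta/t_0+n\Theta(t_0).
\end{equation}

Choose $t_0=\delta/(n\Theta(\delta))$. By (\ref{nsmall}) we have $\ln(1/t_0)\lesssim\ln(e/\delta)$, so $\Theta(t_0)\lesssim\Theta(\delta)$. Then (\ref{L0}) and (\ref{j0}) give $L_0\lesssim\delta$ and $j_0\lesssim n\Theta(\delta)$. Since $\Gr(N)\leq L_0$ for $N\geq j_0$, the first claim follows.

For the second claim, the first bound of Lemma~\ref{lem4} gives
\begin{equation}\label{crude}
j_k\leq\frac{L_0+\delta}{R_kt_k}+nR_k^{2q+1}\ln(e/t_k),\qquad k\geq0 .
\end{equation}
Summing (\ref{phase}) with this bound, we get
\[
L_0\leq(L_0+\delta)/6+C_1nt_0\ln(e/t_0),\qquad C_1=C_1(q).
\]
Choose $t_0=\alpha\delta/(n\ln(e/\delta))$ with $0<\alpha\leq1$. By (\ref{nsmall}) the last term is $\lesssim\alpha\ln(e/\alpha)\delta$, so it is at most $\delta/2$ for a small $\alpha=\alpha(q)$. Then $L_0\leq\delta$, and (\ref{crude}) gives $j_0\lesssim n\ln(e/\delta)$.
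\end{proof}

If $\Lambda$ is bounded, any fixed positive fraction of extra outputs gives a constant ratio.

\begin{corollary}\label{cor2}
For every $q$ and every finite $\Lambda_0$ there is a constant $K=K(q,\Lambda_0)$ such that every almost greedy run on a channel with $q$ inputs and $\Lambda\leq\Lambda_0$ satisfies
\[
\Gr(n+r)\leq\Bigl(\frac{Kn}{r+1}\Bigr)^K\Opt(n),\qquad0\leq r\leq n .
\]
\end{corollary}
\begin{proof}
Let $\delta=\Opt(n)$. If $\delta=0$ then $m\leq n$, and if $\delta>1$ we use $\Gr\leq\ln q$. So assume that $0<\delta\leq1$. In this proof the constants may also depend on $\Lambda_0$. By Theorem~\ref{thm3} there is an $N$ with $2n<N\lesssim n$ and $\Gr(N)\lesssim\delta$.

Consider the partition with $j>n$ blocks in the run. It contains at least $(j-n)/2$ disjoint pairs $A,B$ with $c_A=c_B$. By (\ref{cost}), (\ref{near}) and Lemma~\ref{lem3}(1), such a pair has $\Delta(A,B)\lesssim E(A)+E(B)$. The energies sum to $\Gr(j)+\delta$, so for some constant $K_1$,
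\[
\Gr(j-1)+\delta\leq\Bigl(1+\frac{K_1}{j-n}\Bigr)(\Gr(j)+\delta).
\]
This also holds trivially for $j>m$. The product of the factors over $n+r<j\leq N$ is at most $(eN/(r+1))^{K_1}$.
\end{proof}

Ward's method is the greedy run on weighted points $x_y\in\mathbb{R}^d$, with the squared Euclidean distance in place of $D$. If $x_A$ denotes the mean of $A$, its merging cost is
\begin{equation}\label{ward}
\frac{w_Aw_B}{w_A+w_B}\,\|x_A-x_B\|^2 .
\end{equation}
Such an instance is a limit of very noisy channels with $q=d+1$. Normalize the weights, translate the points so that their mean is $0$, and identify $\mathbb{R}^d$ isometrically with the vectors in $\mathbb{R}^q$ of sum zero. For small $\xi>0$, the posteriors
\begin{equation}\label{embed}
p_y=(1/q,\ldots,1/q)+\xi x_y
\end{equation}
define a channel with uniform input. On their convex hull we have $D(p\|z)=(1+O(\xi))\frac q2\|p-z\|^2$. Hence every loss and every cost is $(1+O(\xi))q\xi^2/2$ times its Euclidean counterpart.

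\begin{corollary}\label{cor3}
For every $d$ there is a constant $K=K(d)$ such that, for all finite weighted point sets in $\mathbb{R}^d$ and $0\leq r\leq n$, the squared error of Ward's method with $n+r$ clusters is at most $(Kn/(r+1))^K$ times the optimal squared error with $n$ clusters.
\end{corollary}
\begin{proof}
For small $\xi$, the run of Ward's method is an almost greedy run on the channel (\ref{embed}), and $\Lambda\leq\ln(2q)$. Apply Corollary~\ref{cor2} and let $\xi\to0$.
\end{proof}

\section{Channels with Poor Greedy Degradations}\label{sec6}
We first show that the factor $\Theta(\delta)$ in Theorem~\ref{thm3}(1) cannot be replaced by a constant. In particular, Theorem~\ref{thm1} has no analogue for ternary inputs.

\begin{theorem}\label{thm4}
For every $N\geq2$, the ratio $\Gr(N)/\Opt(2)$ is unbounded over channels with three equiprobable inputs and $2N+1$ outputs.
\end{theorem}
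\begin{proof}
Fix $0<\eta\leq1/100$. We shall choose numbers $\omega_1=1$, $\omega_{i+1}\geq4\omega_i$ and $1/100\geq\xi_1\geq\cdots\geq\xi_N>0$. Put $\tau_i=\sqrt{\eta/\omega_i}$. For $i\in[N]$ take an output $u_i$ of weight $\omega_i$ and an output $v_i$ of weight $\eta$, with
\[
p_{u_i}=(\tfrac12+\tau_i,\ \tfrac12-\tau_i,\ 0),\qquad
p_{v_i}=(1-\xi_i)p_{u_i}+\xi_i(0,0,1).
\]
The last output $o$ has the posterior that makes the input uniform. Its weight exceeds $1$ and is so large that all coordinates of $p_o$ are at least $1/4$.

Let $M_i=\{u_i,v_i\}$. For a block $A\subseteq M_i$ we have
\[
p_A(3)\leq\frac1{100},\qquad\frac{p_A(1)}{p_A(1)+p_A(2)}=\frac12+\tau_i .
\]
On probability vectors with $p(3)\leq1/100$, the quotient $p(1)/(p(1)+p(2))$ is Lipschitz with respect to $\sqrt h$. Moreover $\tau_l\leq\tau_i/2$ for $l>i$. So (\ref{low}) gives an absolute constant $\alpha\in(0,0.08]$ such that, for $A\subseteq M_i$, $B\subseteq M_l$ and $i<l$,
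\begin{equation}\label{cross}
\Delta(A,B)\geq\alpha\eta^2/\omega_i,\qquad
\Delta(A,\{o\})\geq0.08\min\{w_A,1\}.
\end{equation}

Given $\omega_i$, choose $\xi_i$ so small that $\Delta(\{u_i\},\{v_i\})<\alpha\eta^2/\omega_i$. Then choose $\omega_{i+1}$ so large that
\[
\eta\xi_i\bigl(\ln(\omega_{i+1}/(4\omega_i))-1\bigr)\geq1 .
\]
For $i<l$ we have $p_{M_i}(3)\geq\eta\xi_i/(2\omega_i)$ and $p_{M_i\cup M_l}(3)\leq2\eta\xi_i/\omega_l$. Keeping only the third coordinate of the term of $M_i$ in (\ref{cost}), we get
\begin{equation}\label{stuck}
\Delta(M_i,M_l)\geq\eta\xi_i\bigl(\ln(\omega_l/(4\omega_i))-1\bigr)\geq1 .
\end{equation}

We claim that the first $N$ mergers form $M_1,\ldots,M_N$. Suppose that only such mergers have been made so far, and let $i$ be the largest index for which $M_i$ has not been formed. A merger that involves $o$, or two different indices of which the smaller is at most $i$, costs at least $\alpha\eta^2/\omega_i$ by (\ref{cross}). A merger of two indices above $i$ costs at least $1$ by (\ref{stuck}). Forming $M_i$ is cheaper than all of these, and the claim follows.

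After these mergers there are $N+1$ blocks, and every merger costs at least $0.08$. Hence $\Gr(N)\geq0.08$. On the other hand, consider the two blocks $\{u_1,\ldots,u_N\}$ and $\{v_1,\ldots,v_N,o\}$. Applying (\ref{comp}) with $z=(1/2,1/2,0)$ and $z=p_o$, respectively, gives
\[
\Opt(2)\leq\sum_{i\in[N]}(4\omega_i\tau_i^2+\eta\ln4)\leq6N\eta .
\]
The ratio tends to infinity as $\eta\to0$.
\end{proof}

Next we show that a power of $n/(r+1)$ is necessary in Corollaries~\ref{cor2} and~\ref{cor3}, for $q=15$ and $d=14$.

\begin{theorem}\label{thm5}
Let $n=2^J$ with $J\geq1$, and let $\kappa>1$. There is a channel with $15$ equiprobable inputs, $2n$ outputs and all likelihood ratios at most $\kappa$, such that
\[
\Gr(n+r)>\tfrac14(n/r)^{0.41}\Opt(n),\qquad r=1,2,4,\ldots,n/2 .
\]
In particular, $\Gr(n)>\frac14n^{0.41}\Opt(n)$. The same inequalities hold for Ward's method on a set of $2n$ weighted points in $\mathbb{R}^{14}$.
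\end{theorem}
\begin{proof}
We begin with Ward's method. Let $a=\sqrt{4/3}$, let $e_0,\ldots,e_{13}$ be the standard basis, and put $v_i=a^ie_{i\bmod14}$ for every integer $i$. For each sign vector $(\epsilon_1,\ldots,\epsilon_J)$ take a \emph{light} point $\sum_{i=1}^J\epsilon_iv_i$ of weight $1$. Take also a \emph{heavy} point of large weight $\Omega$, obtained by adding $v=\sum_{i=-13}^0v_i$ to the light point. Pairing these two points gives
\begin{equation}\label{optward}
\Opt(n)\leq n\|v\|^2<4n .
\end{equation}
Indices that share a coordinate differ by multiples of $14$. Since $a^{-14}=(3/4)^7$, we have
\begin{equation}\label{lead}
a^i-\sum_{l\geq1}a^{i-14l}>0.845\,a^i .
\end{equation}

A block of \emph{level} $k$ consists of the $2^k$ light points with given signs $\epsilon_{k+1},\ldots,\epsilon_J$. Its mean is $\sum_{i>k}\epsilon_iv_i$. Two such blocks are \emph{siblings} if they differ only in $\epsilon_{k+1}$. By (\ref{ward}), merging siblings costs $2\cdot2^ka^{2k+2}$.

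Suppose that all heavy points are singletons, that all other blocks have level $k$ or $k+1$, and that a pair of siblings of level $k$ remains. We show that every other kind of merger is strictly more expensive.

First take two light blocks that are not siblings of level $k$. Let $i\geq k+2$ be the largest index at which their signs differ. If $i\leq k+14$, their means differ by exactly $2a^i$ in the coordinate of $v_i$. Otherwise they differ there by at least $2\cdot0.845\,a^i$, by (\ref{lead}). In both cases the distance is at least $2a^{k+2}$, and the cost is at least $2\cdot2^ka^{2k+4}$.

Next take a heavy point and a block of level $k$. In the difference of their means, the coefficient of $v_i$ is $\pm1$ for $-13\leq i\leq k$, and is $0$ or $\pm2$ for $i>k$. For each $i$ with $k-13\leq i\leq k$, apply (\ref{lead}) to the highest nonzero term in the coordinate of $v_i$. It shows that this coordinate has absolute value at least $0.845\,a^i$. The squared distance is therefore at least
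\[
0.845^2\sum_{i=k-13}^ka^{2i}=0.845^2\cdot3\bigl(1-(3/4)^{14}\bigr)a^{2k+2}>2.09\,a^{2k+2}.
\]
For large $\Omega$ the cost exceeds $2.05\cdot2^ka^{2k+2}$. The same bound with $k+1$ in place of $k$ covers the blocks of level $k+1$. Finally, the heavy points are distinct by (\ref{lead}), so merging two of them is more expensive still when $\Omega$ is large.

By induction the run forms all blocks of level $1$, then all blocks of level $2$, and so on. When level $k\geq1$ is complete, there are $n+r$ blocks with $r=n/2^k$, and
\[
\Gr(n+r)=n\sum_{i=1}^ka^{2i}\geq n(4/3)^k>n(n/r)^{0.41}.
\]
With (\ref{optward}) this proves the claim for Ward's method.

Now pass to the channel (\ref{embed}). Only finitely many strict inequalities were used, and the order of the sibling mergers within a level is irrelevant. So for small $\xi$ the greedy run completes the same levels, the stated inequalities persist, and all likelihood ratios are at most $\kappa$.
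\end{proof}

\section{Conclusions}\label{sec7}
We have compared the greedy degradation of a channel with the optimal degradation of that channel. For binary inputs, $2n-1$ greedy outputs are always as good as $n$ optimal ones, and no smaller number gives any multiplicative guarantee. For a fixed larger input alphabet, a small attainable loss $\delta$ is matched up to a constant factor with $O(\log\log(1/\delta))$ times as many outputs. This factor cannot be a constant for all ternary-input channels. For Ward's method, a fixed positive fraction of extra clusters gives a constant ratio in every fixed dimension, whereas without extra clusters the ratio is unbounded in dimension $14$.

Two questions remain. The channels of Theorem~\ref{thm4} have extremely small probabilities, so they do not show that $\log\log(1/\delta)$ is the true order of the factor. We also do not know whether the ratio of Ward's method is bounded in dimensions $2$ to $13$.

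\section{Appendices}
\subsection{Appendix A: Proof of Theorem \ref{thm2}}
Take $\sigma_i=\xi x_i$ with fixed $x_i>0$, and let $\xi\to0$. After division by $\xi$, every loss and every cost tends to the corresponding quantity for the weighted numbers $x_i$ and the divergence $d$. It therefore suffices to give an example for $d$ in which the relevant comparisons are strict. Since $\sigma_i<1/2$ for small $\xi$, this covers the symmetric case as well.

Let $R$ be large. A \emph{gadget} lies between two \emph{anchors} at the positions $e^{-R^3}$ and $R$. It consists of a point $u$ of weight $R^2$ at $R^{-4}$ and a point $v$ of weight $1$ at $1$. As the weight of an anchor at $z$ tends to infinity, the cost of merging it with a block of weight $w$ and mean $x$ tends to $w\,d(x,z)$. In this limit, as $R\to\infty$,
\begin{enumerate}
\item merging $u$ with $v$ costs $O(\ln R)$;
\item merging $u$ with the left anchor, or $v$ with the right anchor, costs $(1+o(1))R$;
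\item merging $\{u,v\}$ with either anchor costs $(1+o(1))R^3$, because this block has weight $R^2+1$ and mean $R^{-2}$.
\end{enumerate}

Multiplying all positions by a positive number and dividing all weights by it changes no cost. We may therefore place $n-1$ scaled gadgets in a row, with consecutive gadgets sharing an anchor. This gives $3n-2$ points. Choose the anchor weights so large that the three estimates hold in every gadget.

A greedy run merges only adjacent blocks. Hence its first $n-1$ mergers form the blocks $\{u,v\}$, leaving $2n-1$ blocks, and its next merger costs $(1+o(1))R^3$. Thus $\Gr(2n-2)\geq(1+o(1))R^3$. Attaching each $u$ to its left anchor and each $v$ to its right anchor gives, by (\ref{comp}), $\Opt(n)\leq(2+o(1))(n-1)R$. The ratio tends to infinity with $R$.\qed

\subsection{Appendix B: Proof of Lemma \ref{lem3}}
Up to absolute constant factors in both directions,
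\begin{equation}\label{equiv}
d(a,b)\asymp\psi_b\bigl((\sqrt a-\sqrt b)^2\bigr).
\end{equation}
Indeed, the two sides agree for $b=0$. For $b>0$ their ratio depends only on $a/b$. It is positive and continuous on $[0,\infty)\setminus\{1\}$, and it has the limits $2$ at $1$ and $1$ at infinity.

(1) The first inequality follows from (\ref{equiv}). For the second, let $z=p_{A\cup B}$. In each coordinate, $z$ lies between $p_A$ and $p_B$ and is at least one third of each. The logarithm in (\ref{equiv}) is then bounded, so $D(p_A\|z)\lesssim h(p_A,z)\leq h(p_A,p_B)$. The same holds for $B$, and (\ref{cost}) applies.

(2) Fix a coordinate $x$, and put $b_x=z(x)+\beta\geq b$ and $u=(\sqrt{p'(x)}-\sqrt{z'(x)})^2$. From $h(z,z')\leq\beta$ we get $z'(x)\leq2b_x$ and $(\sqrt{z'(x)}-\sqrt{b_x})^2\leq4\beta$. Hence
\[
\bigl(\sqrt{p(x)}-\sqrt{b_x}\bigr)^2\leq3\bigl(h(p,p')+u+4\beta\bigr),
\]
and (\ref{equiv}) gives
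\[
d(p(x),b_x)\lesssim\psi_{b_x}(h(p,p'))+\psi_{b_x}(u)+\psi_{b_x}(\beta).
\]
The first term is at most $\psi_b(h(p,p'))$. The second is at most $2\psi_{z'(x)}(u)\lesssim d(p'(x),z'(x))$. The third is at most $2\beta$. Sum over $x$.

(3) Let $a,a_0,a_1$ be corresponding coordinates of $p,p^0,p^1$. If $a=0$, all three vanish. Otherwise $|a-a_0|\leq2\theta|a_1-a|$ and
\[
(\sqrt a-\sqrt{a_0})^2\leq\min\{(a-a_0)^2/a,\ |a-a_0|\}.
\]
If $a_1\leq a/\sqrt\theta$, the first term in the minimum is at most
\[
4\theta^2(\sqrt{a_1}-\sqrt a)^2\,\frac{(\sqrt{a_1}+\sqrt a)^2}a\leq16\,\theta^{3/2}d(a_1,a)\leq\frac{16\,\theta\,d(a_1,a)}{\ln(1/\theta)}.
\]
If $a_1>a/\sqrt\theta$, then $d(a_1,a)\geq a_1(\ln(a_1/a)-1)\geq\frac14a_1\ln(1/\theta)$. The second term is then at most $2\theta a_1\leq8\theta\,d(a_1,a)/\ln(1/\theta)$. Sum over the coordinates.\qed

\subsection{Appendix C: Proof of Lemma \ref{lem4}}
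By Lemma~\ref{lem3}(1) and $t$-separation, distinct blocks with scales in $[s,2s]$ satisfy $h(p_A,p_B)\gtrsim s$. Comparing volumes in $\mathbb{R}^q$ gives, for every $z\in\mathbb{R}_+^q$ and $Q\geq1$,
\begin{equation}\label{pack}
\bigl|\{A\in\cA:\ s\leq s_A\leq2s,\ h(p_A,z)\leq Qs_A\}\bigr|\lesssim Q^{q/2}.
\end{equation}
Taking $z=(p_A+p_B)/2$ in (\ref{cost}) shows that $\Delta(A,B)\leq(w_A+w_B)\ln2$. Hence at most one block has $s_A\geq2$, and we disregard it. The other scales lie in $[t,2]$, which is covered by $O(\ln(e/t))$ dyadic intervals. Applying (\ref{pack}) to each center with $Q=2R$ proves the first bound.

Now let $A$ be tame and not deep, and write $s=s_A$. We distinguish three cases.

\emph{Case 1: $s>4/R^4$.} These scales lie in $O(\ln R)$ dyadic intervals, and $h(p_A,z)\leq2\leq R^4s$ for a fixed probability vector $z$. By (\ref{pack}) the number of such blocks is $\lesssim R^{2q}\ln R$.

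\emph{Case 2: some center $c$ satisfies $s/(4R^4)<h(c,c_A)<4R^4s$.} Put $\tau=\sqrt{h(c,c_A)}$. Order the centers by farthest-first traversal for the distance $\sqrt h$ \cite{Gonzalez85}. Let $\lambda_g$ be the distance from the center $g$ to the earlier centers, with $\lambda_g=\infty$ for the first one. These numbers are nonincreasing along the order, and every center is at distance less than $\tau/4$ from a center with $\lambda_g\geq\tau/4$.

Choose such representatives for $c$ and $c_A$. They are distinct, and their distance is less than $3\tau/2$. The later one, say $g$, therefore satisfies $\tau/4\leq\lambda_g<3\tau/2$ and $\sqrt{h(g,c_A)}<5\tau/4$. It follows that
\[
\lambda_g^2/(9R^4)\leq s\leq64R^4\lambda_g^2,\qquad h(p_A,g)\lesssim R^4s .
\]
For each $g$ these conditions allow $O(\ln R)$ dyadic intervals of scales. By (\ref{pack}) the number of blocks in this case is $\lesssim nR^{2q}\ln R$.

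\emph{Case 3: neither of the above holds.} Let $\Gamma=\{c\in\cC:\ h(c,c_A)\leq s/(4R^4)\}$. The triangle inequality gives $\rho_\Gamma\leq s/R^4$. It also gives $\rho'_\Gamma\geq R^4s$ if $\Gamma\neq\cC$, and for $\Gamma=\cC$ this holds because Case 1 fails. So $\Gamma$ is a group. As $A$ is not deep, we must have
\[
e^{-R^3}\rho'_\Gamma<s\leq\rho'_\Gamma .
\]
Moreover $h(p_A,c_\Gamma)\lesssim Rs$. For each of the fewer than $2n$ groups there are $O(R^3)$ dyadic intervals of such scales. By (\ref{pack}) the number of blocks in this case is $\lesssim nR^{3+q/2}\leq nR^{2q}$.\qed

\end{document}
```

Erratum: in the display of Section 4 that defines $z_\Gamma$, `V_\G` should read `V_\Gamma`.
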